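# What Do Spherical Harmonics Miss? A Sharp Approximate Schoenberg Theorem for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositions with $d+1$ parts can be identified with the first orthant of the sphere $\mathbb S^d$, and kernels for them can then be built from spherical harmonics. The orthant occupies only a fraction $2^{-(d+1)}$ of the sphere, so positive definiteness on it appears to be a much weaker requirement. We determine how much weaker it is for isotropic kernels. Every normalized continuous isotropic kernel on the orthant is uniformly within $O(d^{-2})$ of a non-negative mixture of zonal spherical functions, and this order is optimal. For pairs of compositions with cosine similarity at most $1-s$, the error falls to $d^{-2}e^{-cds}$, which is again optimal for small $s$ up to the constants. The worst case comes from harmonics of fractional degree, which yield kernels on the orthant once the degree exceeds a constant multiple of $d$. We give consequences for kernel means and regularized least squares.

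## 1 Introduction

A composition is a non-negative vector considered up to scale. Li and Ahn (2022) represent it by a point of

$$\mathbb S^d_{\ge0}=\{x\in\mathbb R^{d+1}:\ \|x\|_2=1,\ x_i\ge0\},$$

a fundamental domain for the group $\Gamma$ of sign changes. They obtain reproducing kernels by averaging zonal spherical functions over $\Gamma$. Park et al. (2022) use the same domain and restrict spherical kernels to it. Both constructions accommodate zeros, and both inherit positive definiteness from the whole sphere. We ask what is lost by going through the sphere.

### 1.1 Methodological Motivation

For orbit averages nothing is lost. The average of a zonal kernel involves only its even-degree coefficients. Each of these is proportional to an eigenvalue of the averaged kernel, so each must be non-negative.

The question is harder for *isotropic* kernels $f(x\cdot y)$, which depend only on the distance between two compositions. Under the square-root identification of the simplex with $\mathbb S^d_{\ge0}$, these are also the kernels that depend only on the Hellinger or Fisher–Rao distance; see Lafferty and Lebanon (2005) and Huang et al. (2022).

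Let $\mathcal C_d$ be the set of continuous $f:[0,1]\to\mathbb R$ with $f(1)=1$ such that $f(x\cdot y)$ is positive definite on $\mathbb S^d_{\ge0}$. By this we mean that all Gram matrices are positive semidefinite, so in particular $|f|\le1$. Let $\phi_\ell$ be the zonal spherical function of degree $\ell$ on $\mathbb S^d$, normalized by $\phi_\ell(1)=1$. By Schoenberg (1942), the members of $\mathcal C_d$ that come from the sphere form the class

$$\mathcal S_d=\Big\{\sum_{\ell\ge0}a_\ell\phi_\ell\big|_{[0,1]}:\ a_\ell\ge0,\ \sum_\ell a_\ell=1\Big\}.$$

We measure the loss by

$$\delta_d(s)=\sup_{f\in\mathcal C_d}\ \inf_{g\in\mathcal S_d}\ \max_{0\le t\le1-s}|f(t)-g(t)|,\qquad 0\le s\le1 .$$

### 1.2 Contributions of the Present Work

**Theorem 1.1.** *There are absolute constants $c,C,d_0>0$ with the following properties.*

*(i) $\delta_d(s)\le C\,d^{-2}e^{-cds}$ for all $d\ge1$ and $0\le s\le1$.*

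*(ii) $\delta_d(s)\ge c\,d^{-2}e^{-Cds}$ for all $d\ge d_0$ and $0\le s\le10^{-6}$.*

*In particular, the uniform Hausdorff distance between $\mathcal C_d$ and $\mathcal S_d$ is of exact order $d^{-2}$.*

No smoothness is assumed. The theorem also detects the dimension rather precisely. Since $\phi_2(0)=-1/d$, power series with non-negative coefficients, which are the spherical kernels valid in every dimension, cannot approximate $\mathcal C_d$ better than $1/d$. The error in (i) is of the same order as the change in $\phi_2(0)$ caused by adding one part.

### 1.3 Why Not Use an Extension Theorem?

Krein (1940) proved that continuous positive definite functions extend from an interval to the line. Rudin (1970) proved the analogue for radial functions on Euclidean balls; see also Nussbaum (1973). Their methods apply to the largest cap inside the orthant, but this cap has radius about $d^{-1/2}$, whereas the orthant has diameter $\pi/2$. Theorems on matrices with positive entries, such as that of Vasudeva (1979), assume positivity in all dimensions at once.

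Two more recent papers are the closest to ours. Buhmann and Xu (2022) study positive definite functions on quadrants of the sphere and on the simplex through their Gegenbauer coefficients. Lu (2025) shows that on every closed proper subset of a sphere some radial function is positive definite without being so on the sphere. In our problem the approximant may take any values on $[-1,0)$, and the object is the size of the gap. We know of no earlier estimate for it.

### 1.4 Why the Exponent Two?

The degree of a spherical harmonic is an integer because great circles close up. The orthant contains no closed great circle. We show that it nevertheless forces degrees below $cd$ to be integers, up to an exponentially small error. Above $40d$ it admits every real degree with a similar error. Replacing a fractional degree $\nu\asymp d$ by a mixture of the two neighbouring integers costs a second derivative in $\nu$, which is of order $d^{-2}$.

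### 1.5 Structure of the Paper

- Section 2 constructs compositional kernels of fractional degree and proves the lower bound.
- Section 3 proves the upper bound. Distant and nearby compositions are treated separately, and the two approximations are then joined.
- Section 4 gives two applications. Four technical lemmas are proved in the Appendix.

The letters $c,C$ denote positive absolute constants that may change from line to line. We assume throughout that $d$ exceeds a sufficiently large absolute constant. This is harmless in (i), because $\delta_d\le2$.

## 2 Compositional Kernels of Fractional Degree

### 2.1 Recollection of Facts on Zonal Functions

Let $U$ be one coordinate of a uniform point on $\mathbb S^{d-1}$. We use the standard facts

$$\mathbb EU^2=1/d,\qquad \mathbb Ee^{bU}\le e^{b^2/(2d)},\qquad \Pr(U\ge\varepsilon)\le e^{-d\varepsilon^2/2}.\tag{1}$$

The zonal function of degree $\nu$ is

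$$\phi_\nu(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,U\big)^\nu={}_2F_1\Big(-\nu,\nu+d-1;\frac d2;\frac{1-t}2\Big),\tag{2}$$

with the principal power. It is the unique solution of

$$(1-t^2)\phi''-dt\,\phi'+\lambda_\nu\phi=0,\qquad\lambda_\nu=\nu(\nu+d-1),\tag{3}$$

that is regular at $t=1$ and equals $1$ there. For integer degrees it is a normalized Gegenbauer polynomial. Szegő (1975) is a reference for the classical facts on orthogonal polynomials used below.

Let $A_\rho$ average a function over $\{y:x\cdot y=\rho\}$. On zonal functions,

$$A_\rho F(t)=\mathbb EF\big(\rho t+\sqrt{1-\rho^2}\sqrt{1-t^2}\,U\big).$$

We use this operator only for $\rho$ and $t$ near $1$. There the mean value property of Laplace eigenfunctions gives

$$A_\rho\phi_\nu=\phi_\nu(\rho)\,\phi_\nu.\tag{4}$$

For $\nu=\ell+\vartheta$ with $\ell\ge0$ an integer and $0\le\vartheta<1$, put $\tilde\phi_\nu=(1-\vartheta)\phi_\ell+\vartheta\phi_{\ell+1}\in\mathcal S_d$.

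**Lemma 2.1.** *Let $\nu\ge0$, $t\in[0,1]$ and $\nu_*=\min(\nu,d)$.*

*(a) $|\phi_\nu(t)|\le\min\{1,\ e^{-\nu(1-t)/4}+2e^{-d/4}\}$.*

*(b) $1-\phi_\nu(t)\le\nu(1+\nu/d)\log(1/t)$ for $t>0$.*

*(c) $|\phi_\nu(t)-\tilde\phi_\nu(t)|\le C\nu_*^{-2}e^{-\nu_*(1-t)/8}$ for $\nu>0$.*

*(d) As $d\to\infty$, $\phi_{yd}(1-1/d)\to e^{-y(y+1)}$ locally uniformly in $y\in\mathbb C$. If $\nu\le40d$, then $|\phi_\nu(z)|\le e^{Cd|1-z|}$ for complex $z$ with $|1-z|\le1/100$.*

*(e) If $\nu\le40d+1$ and $1-t\le10^{-5}$, then $\phi_\nu(t)\ge e^{-3400d(1-t)}$.*

*(f) For an integer $\ell$, the zeros of $\phi_\ell$ lie in $[-2\sqrt{\ell/d},\,2\sqrt{\ell/d}]$.*

The proof is in Section A.1.

### 2.2 The Construction

Complex powers of isotropic linear forms are a classical source of local eigenfunctions (Sherman, 1975). We cut such a power off outside a tube around a great circle. Its phase is multivalued on the tube, as in the effect of Aharonov and Bohm (1959), but it has a consistent branch on the orthant.

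Let $\zeta=e+ie'$, where $(e,e')$ is a uniformly random orthonormal pair in $\mathbb R^{d+1}$. Put $R_x=|\zeta\cdot x|$ and $h(R)=R^\nu\mathbf 1\{R^2>3/4\}$. For $x\cdot y\ge0$ define

$$f_\nu(x\cdot y)=\frac1Z\,\mathbb E\Big[h(R_x)h(R_y)\,e^{i\nu\beta(x,y)}\Big],$$

where $\beta(x,y)=\operatorname{Arg}\big((\zeta\cdot x)\overline{(\zeta\cdot y)}\big)$ and $Z=\mathbb Eh(R_x)^2$.

**Proposition 2.2.** *For every real $\nu\ge0$ we have $f_\nu\in\mathcal C_d$. If $\nu\ge40d$, then $|f_\nu-\phi_\nu|\le e^{-d/3}$ on $[7/8,1]$.*

**Proof.** The expectation depends only on $x\cdot y$, by orthogonal invariance. It is real because $\bar\zeta$ has the law of $\zeta$, and it is continuous by dominated convergence. Clearly $f_\nu(1)=1$.

Fix $\zeta$, and consider the points of the orthant with $R_x^2>3/4$. Their components orthogonal to $e,e'$ have length less than $1/2$. Since $x\cdot y\ge0$, any two of them satisfy $R_xR_y\cos\beta(x,y)>-1/4$, so $|\beta(x,y)|<2\pi/3$. For three such points, $\beta(x,y)+\beta(y,z)+\beta(z,x)$ is a multiple of $2\pi$ of absolute value less than $2\pi$, and hence vanishes. Thus $\beta(x,y)=\alpha(x)-\alpha(y)$ for a real function $\alpha$. The integrand is therefore a positive definite kernel of rank at most one on the orthant, and $f_\nu\in\mathcal C_d$.

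Now fix $y$. If $R_y^2>3/4$ and $\|x-y\|<3/4$, then $(\zeta\cdot x)\overline{(\zeta\cdot y)}$ has positive real part. Its $\nu$th power is homogeneous of degree $\nu$ in $x$, and is harmonic because $\zeta\cdot\zeta=0$. Hence

$$x\mapsto Z^{-1}\mathbb E\Big[\big((\zeta\cdot x)\overline{(\zeta\cdot y)}\big)^\nu\,\mathbf 1\{R_y^2>3/4\}\Big]$$

is a zonal eigenfunction on this cap, with eigenvalue $\lambda_\nu$ and value $1$ at $y$. It must equal $\phi_\nu(x\cdot y)$.

Its integrand differs from that of $f_\nu$ only when $R_x^2\le3/4$, so $|f_\nu-\phi_\nu|\le(3/4)^{\nu/2}/Z$ on $[7/8,1]$. Since $\Pr(R_x^2>r)=(1-r)^{(d-1)/2}$, we have $Z\ge0.9^\nu10^{-d/2}$. For $\nu\ge40d$ the resulting bound is at most $e^{-d/3}$. ∎

### 2.3 The Lower Bound

We separate $f_\nu$ from $\mathcal S_d$ by a test that is non-negative at every integer degree and negative between two consecutive ones. Friedrich and Schmüdgen (1989) use the same idea for the Weyl algebra.

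**Proof of Theorem 1.1(ii).** Take $\nu=40d+\tfrac12$, $\rho=1-1/d$ and $m=\phi_\nu(\rho)$. We claim that for an absolute $\gamma\in(0,1)$,

$$(\phi_\ell(\rho)-m)^2\ge\gamma d^{-2}\qquad\text{for every integer }\ell\ge0.\tag{5}$$

By Lemma 2.1(d), the derivative of $y\mapsto\phi_{yd}(\rho)$ is at most $-c$ on $[0,7000]$. Since $|\ell-\nu|\ge\frac12$, this proves (5) for $\ell\le7000d$. For larger $\ell$, Lemma 2.1(a) gives $\phi_\ell(\rho)\le e^{-1750}+2e^{-d/4}$, whereas $m\to e^{-1640}$.

Put $\sigma=1-4s-16/d$ and define

$$\mathcal L(F)=\Big[A_\sigma^2\big((A_\rho-m)^2-\gamma d^{-2}\big)F\Big](1).$$

This functional has norm at most $5$ and involves only values of $F$ on $[7/8,1]$. By (4) and (5), $\mathcal L(g)\ge0$ for every $g\in\mathcal S_d$. Proposition 2.2 and Lemma 2.1(e) give

$$\mathcal L(f_\nu)\le-\gamma d^{-2}e^{-6800(4ds+16)}+5e^{-d/3}.$$

Next, $A_\sigma^2G(1)=\mathbb EG(T)$ with $1-T=(1-\sigma^2)(1-U)$. Outside an event of probability at most $e^{-d/8}$,

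$$1-T\ge2s+8/d\ge(\sqrt s+2/\sqrt d)^2.$$

By the triangle inequality for chords, each application of $A_\rho$ changes $\sqrt{1-t}$ by at most $1/\sqrt d$. Therefore

$$\mathcal L(g-f_\nu)\le5\max_{[0,1-s]}|g-f_\nu|+10e^{-d/8}.$$

For $s\le10^{-6}$ we have $27200s<1/8$, so both exponentially small errors are negligible. It follows that $\max_{[0,1-s]}|g-f_\nu|\ge cd^{-2}e^{-27200ds}$. ∎

## 3 Spherical Approximation of Compositional Kernels

Throughout this section $f\in\mathcal C_d$ and $n=\lfloor d/1000\rfloor$.

### 3.1 Hamming Configurations in the Orthant

We begin with positivity on Hamming spaces, as in Delsarte (1973). Let $r\le2n+1$, and let $h_1,\dots,h_r\ge0$ have sum at most $1$. Using distinct coordinate vectors $e_0$ and $e_{i,b}$, map $a\in\mathbb Z_{200}^r$ to

$$\sqrt{1-\textstyle\sum_i h_i}\;e_0+\sum_i\sqrt{h_i}\,e_{i,a_i}\in\mathbb S^d_{\ge0}.$$

The images of $a$ and $a'$ have inner product $1-\sum_{i:a_i\ne a_i'}h_i$. Thus $f$ induces a positive definite function on $\mathbb Z_{200}^r$, which is the expectation of a random character. Let $S$ be the set of coordinates in which this character is nontrivial. A nontrivial character of $\mathbb Z_{200}$ has mean $-\kappa$ over the nonzero elements, where $\kappa=1/199$. Averaging over all $a$ with support $B$ gives

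$$f\Big(1-\sum_{i\in B}h_i\Big)=\mathbb E(-\kappa)^{|S\cap B|}\qquad\text{for all }B\subset\{1,\dots,r\}.\tag{6}$$

For a closed interval $I$, let $\Omega_j(F;I)$ be the supremum of $|\sum_{i=0}^j(-1)^i\binom jiF(t-ih)|$ over $h\ge0$ and $t,\,t-jh\in I$. We use Whitney's theorem with the uniform constant of Sendov (1987): *for every continuous $F$ on $I$ there is a polynomial $p$ of degree less than $j$ with*

$$\max_I|F-p|\le6\,\Omega_j(F;I).\tag{7}$$

**Lemma 3.1.** *Let $1\le j\le v\le n$ be integers, and let $I\subset[0,1]$ be at distance at least $v|I|/j$ from $1$. Then $\Omega_j(f;I)\le(4j/v)^j$.*

**Proof.** Let $t,\,t-jh\in I$, so that $t+vh\le1$. Apply (6) with $v+j$ coordinates of weight $h$ and one of weight $1-t-vh$. Let $J$ consist of $j$ of the first $v+j$ coordinates, and let $B$ consist of all the other coordinates. Then

$$\sum_{J'\subset J}(-1)^{|J'|}f(t-|J'|h)=(1+\kappa)^j\,\mathbb E\big[(-\kappa)^{|S\cap B|}\mathbf 1\{J\subset S\}\big].$$

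Average over $J$. A set $S$ containing $j+u$ of the first $v+j$ coordinates contributes in absolute value at most

$$2^j\kappa^u\binom{j+u}{j}\Big/\binom{v+j}{j}\le4^j(2\kappa)^u(j/v)^j\le(4j/v)^j.\qquad∎$$

From now on write $z=(t-0.01)/0.99$.

**Lemma 3.2.** *There is a polynomial $P(t)=\sum_jp_jz^j$ of degree at most $10^{-8}d$, with $p_j\ge0$ and $\sum_j p_j\le1$, such that*

$$|f(t)-P(t)|\le Ce^{-cd(1-t)},\qquad0\le t\le1.$$

On a grid this follows from (6), and Lemma 3.1 fills the gaps. The proof is in Section A.2. For complex $t$ we obtain

$$|P(t)|\le1\quad(|t|\le0.98),\qquad|P(t)|\le3^{10^{-8}d}\quad(|t|\le2).\tag{8}$$

### 3.2 Spreading Positivity over the Sphere

Hamming configurations do not identify the correct spherical dimension. To recover it, we write a point of the sphere as $x=x^+-x^-$. The great circle through the directions of $x^+$ and $x^-$ contains $x$ and meets the orthant in a quarter circle. We extrapolate the kernel along these circles.

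**Lemma 3.3.** *Let $\Sigma=\{\theta\in\mathbb C:|\operatorname{Im}\theta|<1/2\}$. For every $k\ge2$ there are nodes $\theta_1,\dots,\theta_k\in[0,\pi/2]$ and continuous real functions $w_1,\dots,w_k$ on $[-\pi/2,0]$, with $\sum_i|w_i|\le C^k$, such that*

$$\Big|F(\alpha,\alpha')-\sum_{i,j}w_i(\alpha)w_j(\alpha')F(\theta_i,\theta_j)\Big|\le Ce^{-ck}$$

*whenever $F$ is holomorphic on $\Sigma^2$ with $|F|\le1$ and $\alpha,\alpha'\in[-\pi/2,0]$.*

The proof is in Section A.3.

**Proposition 3.4.** *There is an absolute $c_0\in(0,1]$ such that every $f\in\mathcal C_d$ admits $q\in\mathcal S_d$ with*

$$|f(t)-q(t)|\le Ce^{-c_0d(1-t)},\qquad0\le t\le1.$$

**Proof.** Expand the polynomial of Lemma 3.2 as $P=\sum_\ell b_\ell\phi_\ell$.

*Step 1: the low coefficients are almost non-negative.* For $x\in\mathbb S^d$ with $x^\pm\ne0$, put

$$x_\theta=\cos\theta\,\frac{x^+}{\|x^+\|}+\sin\theta\,\frac{x^-}{\|x^-\|}.$$

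Then $x_\theta\in\mathbb S^d_{\ge0}$ for $\theta\in[0,\pi/2]$, and $x=x_{\alpha(x)}$ for some $\alpha(x)\in[-\pi/2,0]$. Define

$$K(x,y)=\sum_{i,j}w_i(\alpha(x))\,w_j(\alpha(y))\,f(x_{\theta_i}\cdot y_{\theta_j}),$$

and set $K=0$ if one of $x^\pm,y^\pm$ vanishes. This kernel is positive definite on all of $\mathbb S^d$, since its features are linear combinations of those of $f$. Also $|K|\le C^{2k}$.

Let $X,Y$ be independent uniform points of $\mathbb S^d$, represented as normalized Gaussian vectors. A standard Gaussian $G$ has $(\mathbb EG^+)^2/\mathbb E(G^+)^2=1/\pi$. By Bernstein's inequality, with probability at least $1-e^{-cd}$ all four inner products between normalized $X^\pm$ and normalized $Y^\pm$ lie within $0.01$ of $1/\pi$. On this event, for $\theta,\theta'\in\Sigma$, the bilinear product satisfies

$$|X_\theta\cdot Y_{\theta'}|\le\frac2\pi\big|\cos(\theta-\tfrac\pi4)\cos(\theta'-\tfrac\pi4)\big|+0.04\cosh^2\tfrac12<0.9.$$

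By (8), Lemma 3.3 applies to $F(\theta,\theta')=P(X_\theta\cdot Y_{\theta'})$. At the nodes, $f$ and $P$ differ by at most $e^{-cd}$. Thus on this event

$$|K(X,Y)-P(X\cdot Y)|\le C^{2k}e^{-cd}+Ce^{-ck}.$$

The complementary event contributes at most $(C^{2k}+1)e^{-cd}+3^{10^{-8}d}\Pr(|X\cdot Y|>0.9)$ to the expectation of the left side. Choosing $k=\lfloor\eta d\rfloor$ with a small absolute $\eta>0$, we get

$$\mathbb E|K(X,Y)-P(X\cdot Y)|\le e^{-c_1d}.$$

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. The addition theorem gives $\mathbb E[K(X,Y)\phi_\ell(X\cdot Y)]\ge0$. Moreover,

$$b_\ell=\dim\mathcal H_\ell\;\mathbb E[(P\phi_\ell)(X\cdot Y)],\qquad \dim\mathcal H_\ell\le\binom{d+\ell}\ell.$$

Hence, for a small absolute $c_2>0$,

$$b_\ell\ge-e^{-c_1d/2}\qquad(\ell\le c_2d).\tag{9}$$

*Step 2: a bound for all coefficients.* Rodrigues' formula and integration by parts give

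$$b_\ell=\frac{\mathbb EP^{(\ell)}(T_\ell)}{\ell!\,k_\ell},$$

where $T_\ell$ is a coordinate of a uniform point on $\mathbb S^{d+2\ell}$ and $k_\ell$ is the leading coefficient of $\phi_\ell$. We have $k_\ell\ge1$ because the zeros are symmetric in $(-1,1)$.

By (8) and Cauchy's estimate, $|P^{(\ell)}|/\ell!$ is at most $2^\ell$ on $[-0.4,0.4]$ and at most $3^{10^{-8}d}$ on $[-1,1]$. Since $\Pr(|T_\ell|>0.4)\le2e^{-0.08d}$,

$$|b_\ell|\le2^{\ell+1}.\tag{10}$$

*Step 3: from a neighbourhood of $0$ to the whole interval.* By Lemma 2.1(f), every $\phi_\ell$ occurring in $P$ has its zeros in $[-0.01,0.01]$. Consequently $|\phi_\ell(t)|\le9^{-\ell}$ for complex $|t|\le0.1$. Also, as a polynomial in $z$, such a $\phi_\ell$ has non-negative coefficients with sum $1$.

Put $q_J=\sum_{\ell\le J}\max(b_\ell,0)\phi_\ell$ and $L=\lfloor c_3d\rfloor$. If $c_3>0$ is small enough, (9) and (10) give $|P-q_J|\le4^{-J}$ on $|t|\le0.1$ for every $J\le L$. This disc contains $|z|\le1/11$. Writing $[z^j]$ for the coefficient of $z^j$, Cauchy's estimate yields

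$$\sum_{j\le J/4}\big|[z^j](P-q_J)\big|\le4^{-J}\sum_{j\le J/4}11^j\le2^{1-J}.\tag{11}$$

Let $L'=\lfloor L/4\rfloor$. Positivity of the coefficients and (11) with $J=L$ give

$$q_{L'}(1)=\sum_{j\le L'}[z^j]q_{L'}\le\sum_{j\le L'}[z^j]q_L\le1+2^{1-L}.$$

Now (11) with $J=L'$ gives, for $t\in[0,1]$,

$$|P(t)-q_{L'}(t)|\le2^{1-L'}+3|z|^{L'/4}\le Ce^{-cd(1-t)},$$

because $|z|\le e^{-(1-t)}$ there. Divide $q_{L'}$ by $1+2^{1-L}$ and place the missing mass on $\phi_d$. By Lemma 2.1(a) and Lemma 3.2, the result is the required $q$. ∎

### 3.3 Nearby Compositions

Proposition 3.4 gives no information when $1-t=O(1/d)$. In that range we use Krein's method on the inscribed cap.

**Lemma 3.5.** *There is a probability measure $\mu$ on $[0,\infty)$ such that $f$ agrees with $f^\mu:=\int\phi_\nu\,d\mu(\nu)$ on $[1-1/(3d),1]$.*

The proof is in Section A.4. We need the agreement on a somewhat longer interval.

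**Proposition 3.6.** *For this measure, $|f(t)-f^\mu(t)|\le e^{-\sqrt d}$ whenever $0\le1-t\le(\log d)^3/d$.*

**Proof.** Let $I=[1-1.01s,\,1-s]$ with $0<s\le(\log d)^3/d$, and let $\sqrt d/4\le j\le n/100$. Lemma 3.1 with $v=100j$ bounds $\Omega_j(\cdot\,;I)$ by $25^{-j}$ on $\mathcal C_d$.

For $\nu\ge40d$, Proposition 2.2 therefore gives

$$\Omega_j(\phi_\nu;I)\le25^{-j}+2^je^{-d/3}\le2\cdot25^{-j}.$$

For $\nu\le40d$, Lemma 2.1(d) and Cauchy's estimate on discs of radius $s$ give

$$\Omega_j(\phi_\nu;I)\le100^{-j}e^{C(\log d)^3}\le25^{-j}.$$

So $F=f-f^\mu$ satisfies $\Omega_j(F;I)\le3\cdot25^{-j}$. By (7), $F$ is within $18\cdot25^{-j}$ of a polynomial of degree less than $j$ on $I$.

By Chebyshev's extremal inequality, the maximum modulus of such a polynomial on $I$ is at most $6^j$ times that on either half of $I$. Suppose that $|F|\le e^{-y}$ for $1-t\le1.005s$, where $\sqrt d\le y\le n/100$. Taking $j=\lfloor y/3\rfloor$, we get

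$$|F|\le6^je^{-y}+36\cdot4^{-j}\le e^{-y/3}\qquad\text{for }1-t\le1.01s.$$

Start from Lemma 3.5 with $y=n/100$. After $O(\log\log d)$ repetitions the required interval is covered. Throughout, $y\ge cd/(\log d)^C\ge\sqrt d$. ∎

### 3.4 Joining the Two Approximations

We take the low degrees from $q$ and the high degrees from $\mu$.

**Proof of Theorem 1.1(i).** Put $a=4/c_0$, $\rho=1-a/d$, $A=A_\rho$ and $k=\lceil3\log d\rceil$. Let

$$\chi(u)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}u^j(1-u)^{2k-1-j},\qquad\chi_\nu=\chi\big(\phi_\nu(\rho)^2\big)\in[0,1].$$

The polynomial $\chi$ contains only the powers $u^k,\dots,u^{2k-1}$, and its coefficients have absolute sum at most $9^k$. On $[0,1]$ it satisfies $1-\chi(u)\le(4(1-u))^k$. Lemma 2.1(b) therefore gives

$$1-\chi_\nu\le\min\{1,\,32a\nu/d\}^k.\tag{12}$$

Write $q=\sum_\ell a_\ell\phi_\ell$ and define

$$G=\sum_\ell a_\ell\chi_\ell\phi_\ell+\int(1-\chi_\nu)\phi_\nu\,d\mu(\nu).$$

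We claim that

$$\max_{[0,1]}|f-G|\le Cd^{-3}.\tag{13}$$

*Case 1: $1-t\ge(\log d)^2/d$.* For every $\nu$ we have $(1-\chi_\nu)|\phi_\nu(t)|\le Cd^{-3}$. This follows from (12) if $\nu\le d/(100a)$, and from Lemma 2.1(a) otherwise. Thus $|G(t)-q(t)|\le Cd^{-3}$, and Proposition 3.4 gives the claimed bound.

*Case 2: $1-t\le(\log d)^2/d$.* At most $4k$ applications of $A$ move a point by an angle $O(\log d/\sqrt d)$. All arguments below therefore stay in the interval of Proposition 3.6. By (4),

$$f-G=\big(1-\chi(A^2)\big)(f-f^\mu)+\chi(A^2)(f-q).$$

The first term is at most $(1+9^k)e^{-\sqrt d}$ in absolute value.

For the second term, let $E(t)=e^{-c_0d(1-t)}$, so that $|f-q|\le CE$. By (1), for $1-t\le1/6$,

$$\begin{aligned}AE(t)&\le\exp\Big\{-c_0d(1-\rho t)+\tfrac12c_0^2d(1-\rho^2)(1-t^2)\Big\}\\&\le E(t)\,e^{-c_0a(1-3(1-t))}\le e^{-2}E(t).\end{aligned}$$

The operator $A$ preserves inequalities, and each term of $\chi(A^2)$ contains at least $2k$ factors $A$. The second term is thus at most $C9^ke^{-4k}\le Ce^{-k}$ in absolute value. This proves (13).

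Now replace $\phi_\nu$ by $\tilde\phi_\nu$ in the integral defining $G$. By (12) and Lemma 2.1(c), the resulting change in the integrand is at most

$$C\min\{1,32a\nu/d\}^k\,\nu_*^{-2}e^{-\nu_*(1-t)/8}.$$

For $\nu\le d/(100a)$ this is at most $Cd^{-2}e^{-k}$. For larger $\nu$ it is at most $Cd^{-2}e^{-cd(1-t)}$.

We have obtained a non-negative combination of integer-degree zonal functions, with total mass $G(1)=1+O(d^{-3})$. Normalizing it gives $g\in\mathcal S_d$ with

$$|f(t)-g(t)|\le Cd^{-2}e^{-cd(1-t)}+Cd^{-3}.$$

If $ds\le a\log d$, then $d^{-3}\le d^{-2}e^{-ds/a}$, and $g$ proves (i). If $ds>a\log d$, then $e^{-c_0ds}\le d^{-2}e^{-c_0ds/2}$, and $q$ proves (i). ∎

## 4 Applications to Kernel Means and Regularization

Li and Ahn (2022) propose kernel means and regularized least squares as uses of compositional kernels. Theorem 1.1 bounds the cost of restricting either method to spherical kernels. The bounds do not depend on the sample size or on the pattern of zeros.

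For distributions $Q,Q'$ on $\mathbb S^d_{\ge0}$, let $D_f(Q,Q')$ be the distance between their kernel means in the reproducing kernel Hilbert space of $f$. Given data $(x_i,y_i)_{i\le N}$ with $|y_i|\le1$ and a parameter $\tau>0$, let $\hat F_f$ minimize

$$\frac1N\sum_i(F(x_i)-y_i)^2+\tau\|F\|^2$$

in that space.

**Corollary 4.1.** *For every $f\in\mathcal C_d$ there is $g\in\mathcal S_d$ such that, for all distributions, all data sets and all $\tau>0$,*

$$|D_f(Q,Q')^2-D_g(Q,Q')^2|\le Cd^{-2},\qquad\max_{\mathbb S^d_{\ge0}}|\hat F_f-\hat F_g|\le Cd^{-2}(\tau^{-1}+\tau^{-2}).$$

**Proof.** Choose $g$ with $\varepsilon=\max|f-g|\le Cd^{-2}$. The first difference is the integral of $f-g$ against $(Q-Q')^{\otimes2}$, so it is at most $4\varepsilon$.

By the representer theorem, $\hat F_f(x)=\sum_i\alpha_{f,i}f(x_i\cdot x)$ with $\alpha_f=(K_f+N\tau I)^{-1}y$, where $K_f$ is the Gram matrix. We have $\|\alpha_f\|_2\le N^{-1/2}\tau^{-1}$ and $\|K_f-K_g\|\le N\varepsilon$. The resolvent identity gives $\|\alpha_f-\alpha_g\|_2\le\varepsilon N^{-1/2}\tau^{-2}$. Hence

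$$|\hat F_f-\hat F_g|\le\varepsilon\|\alpha_f\|_1+\|\alpha_f-\alpha_g\|_1\le\varepsilon(\tau^{-1}+\tau^{-2}).\qquad∎$$

## 5 Discussion

Schoenberg's description of isotropic kernels survives the passage from the sphere to one orthant, with a worst-case error of order exactly $d^{-2}$. The error is concentrated on pairs of compositions at angular distance of order $d^{-1/2}$, the radius of the inscribed cap. At any fixed positive distance it is exponentially small. This supports the use of spherical harmonics for compositions with many parts.

The theorem determines orders of magnitude only. Our constants are far from optimal and give no useful numerical bounds at practical dimensions. We do not know whether $d^2\delta_d(0)$ converges, and the lower bound is proved only for small $s$.

## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 2.1

Put $W=t+i\sqrt{1-t^2}\,U$, so that $|W|^2=1-(1-t^2)(1-U^2)\le1$. On the event $U^2\le1/2$ we have $|W|\le e^{-(1-t^2)/4}$. The complementary event has probability at most $2e^{-d/4}$. This proves (a).

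For (b), let $\psi(\theta)=\phi_\nu(\cos\theta)$. Equation (3) reads $(\sin^{d-1}\theta\,\psi')'=-\lambda_\nu\sin^{d-1}\theta\,\psi$. Since $|\psi|\le1$, it follows that $|\psi'|\le(\lambda_\nu/d)\tan\theta$. Integration gives (b).

Part (c) is trivial for $\nu\le10$. Otherwise it suffices to bound

$$|\partial_\xi^2\phi_\xi|\le\mathbb E\big[|W|^\xi|\log W|^2\big]$$

for $\xi\in[\lfloor\nu\rfloor,\lfloor\nu\rfloor+1]$. The integrand is bounded by an absolute constant, so the event $U^2>1/2$ contributes at most $Ce^{-d/4}$. On $U^2\le1/2$, the inequality $|\arg W|\le\frac\pi2\sqrt{1-t^2}\,|U|/|W|$ gives

$$|W|^{\xi/2}|\log W|^2\le C\xi^{-2}+CU^2(1-t^2)|W|^{\xi/2-2}\le C\xi^{-2}+CU^2/\xi.$$

The remaining factor $|W|^{\xi/2}$ is at most $e^{-\xi(1-t)/8}$. Now use $\mathbb EU^2=1/d$.

For (d), take $\nu=yd$ and $t=1-1/d$ in the series (2). Its $j$th term tends to $(-y(y+1))^j/j!$. For bounded $y$, the ratio of consecutive terms is $O(1/d+1/(j+1))$, so dominated convergence applies. If $0\le\nu\le40d$, then $|(-\nu)_j|\le(\nu)_j$ and $(\nu+d-1)_j\le82^j(d/2)_j$. Hence $|\phi_\nu(z)|\le(1-41|1-z|)^{-\nu}$, which gives the second assertion.

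For (e), note that $\lambda_\nu\le1700d^2$. The function $Y=\phi_\nu'/\phi_\nu$ satisfies

$$(1-t^2)(Y'+Y^2)=dtY-\lambda_\nu,\qquad Y(1)=\lambda_\nu/d\le1700d.$$

Suppose that, as $t$ decreases from $1$, $Y$ first reaches $3400d$ at a point with $1-t\le10^{-5}$. There $Y'\le0$, so the left side is at most $232d^2$, while the right side exceeds $1699d^2$. This is impossible. Thus $Y<3400d$ as long as $\phi_\nu>0$ on this interval. Integration gives (e) and also excludes a zero.

For (f), the zeros are the eigenvalues of a Jacobi matrix with zero diagonal. Its squared off-diagonal entries are

$$\frac{j(j+d-2)}{(2j+d-1)(2j+d-3)}\le\frac jd,\qquad 1\le j<\ell,$$

and Gershgorin's theorem applies. ∎

### A.2 Proof of Lemma 3.2

Let $\varepsilon=10^{-5}$. Apply (6) with $n$ weights equal to $1/n$, and average over the sets $B$ of size $w$. This gives

$$f(1-w/n)=\sum_{k=0}^n\pi_kK_k(w),\qquad w=0,\dots,n.$$

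Here $\pi_k=\Pr(|S|=k)$, and $K_k(w)$ is the mean of $(-\kappa)^{|S\cap B|}$ over $k$-subsets $S$, for a fixed $B$ of size $w$. Maclaurin's inequality gives

$$|K_k(w)|\le\big(1-(1-\kappa)w/n\big)^k\le e^{-kw/(2n)}.\tag{14}$$

The function $K_k$ is the Krawtchouk polynomial for the binomial law with parameters $n$ and $p=199/200$, normalized by $K_k(0)=1$. The corresponding Jacobi matrix has diagonal entries $p(n-j)+(1-p)j$ and off-diagonal entries $\sqrt{p(1-p)j(n-j+1)}$. So the zeros of $K_k$ lie within $k+\sqrt{kn}$ of $pn$.

For $k\le\varepsilon n$, the zeros of $t\mapsto K_k(n(1-t))$ are therefore real and less than $0.01$. This polynomial has non-negative coefficients in $z$, with sum $1$. Define

$$P(t)=\sum_{k\le\varepsilon n}\pi_kK_k(n(1-t)).$$

It has the required form, and (14) gives $|f-P|\le e^{-\varepsilon w/2}$ at $t=1-w/n$.

For general $t$, put $w=\lceil n(1-t)\rceil$, $\eta=\varepsilon/8$ and $j=\lfloor\eta w\rfloor$. If $j=0$, then $w$ is bounded and the estimate $|f-P|\le2$ suffices. Otherwise let $I=[1-w/n,\,1-(w-j)/n]$, which contains $t$.

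Lemma 3.1 with $v=w-j$ gives $\Omega_j(f;I)\le(8\eta)^j$. Also $|P|\le1$ on the disc of radius $w/(4n)$ about each point of $I$, so Cauchy's estimate gives $\Omega_j(P;I)\le(4\eta)^j$. By (7), $f-P$ is within $12(8\eta)^j$ of a polynomial of degree less than $j$ on $I$.

The interval $I$ contains $j+1$ equally spaced grid points, including its endpoints. Their Lebesgue constant is at most $2^j$. Hence

$$|f(t)-P(t)|\le12(8\eta)^j+2^j\big(12(8\eta)^j+e^{-\varepsilon w/4}\big)\le Ce^{-cw}.\qquad∎$$

### A.3 Proof of Lemma 3.3

The map $\xi=\tanh(\pi\theta/2)$ takes $\Sigma$ conformally onto the unit disc. It takes $[-\pi/2,0]$ onto $[-r,0]$, where $r=\tanh(\pi^2/4)<1$. Put $b=(1-r)/3$, and use Lagrange interpolation in $\xi$ at $k$ equally spaced points of $[0,b]$, including both endpoints. The corresponding nodes $\theta_i$ lie in $[0,\pi/2]$. On $[-r,0]$ the weights are real and have absolute sum at most $(2e/b)^{k-1}$.

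For a holomorphic function bounded by $1$, Hermite's remainder formula bounds the interpolation error on $[-r,0]$ by

$$\varepsilon_k=\frac1{1-r}\Big(\frac{r+b}{1-b}\Big)^k\le Ce^{-ck}.$$

Let $R_1,R_2$ be the error operators in the two variables. The two-variable error is $(R_1+R_2-R_1R_2)F$. Since $R_2F$ is holomorphic in the first variable and bounded by $\varepsilon_k$, this error is at most $2\varepsilon_k+\varepsilon_k^2$. ∎

### A.4 Proof of Lemma 3.5

Let $o=(1,\dots,1)/\sqrt{d+1}$. The open cap $V$ about $o$ of radius $r=\arcsin\big((d+1)^{-1/2}\big)$ lies in the orthant, and $1-\cos r>1/(3d)$. Choose a continuous Hilbert-valued map $\Phi$ with $\langle\Phi(x),\Phi(y)\rangle=f(x\cdot y)$. For $\psi\in C_c^\infty(V)$ put $J\psi=\int\psi\,\Phi$.

The form $\langle J\psi,J\psi'\rangle$ is unchanged when both test functions undergo the same small rotation. So the rotation generators $D_{ij}$ are skew-symmetric for this form. Since the spherical Laplacian is $\Delta=\sum_{i<j}D_{ij}^2$,

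$$\langle J(-\Delta\psi),J\psi'\rangle=\sum_{i<j}\langle JD_{ij}\psi,JD_{ij}\psi'\rangle=\langle J\psi,J(-\Delta\psi')\rangle.$$

Let $H$ be the closure of $\{J\psi:\psi\text{ radial about }o\}$. The identity shows that $J\psi\mapsto J(-\Delta\psi)$ is a well-defined, symmetric, non-negative operator on a dense subspace of $H$. Let $T\ge0$ be its Friedrichs extension, and let $\Pi_R$ be the spectral projection of $T$ for $[0,R]$.

For $0\le\theta<r$, let $M(\theta)$ be the mean of $\Phi$ over the points at distance $\theta$ from $o$. By continuity $M(\theta)\in H$. Moreover $M(0)=\Phi(o)$ and $\langle M(\theta),M(0)\rangle=f(\cos\theta)$.

Regard $M_R=\Pi_RM$ as a radial function on $V$. By the definition of $T$, it satisfies $-\Delta M_R=TM_R$ weakly against radial test functions. Averaging over rotations about $o$ extends this to all test functions. Since $T$ is bounded on the range of $\Pi_R$, we obtain

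$$M_R(\theta)=M_R(0)-\int_0^\theta\sin^{1-d}u\int_0^u\sin^{d-1}v\;TM_R(v)\,dv\,du.$$

Indeed, the difference of the two sides is continuous, radial and weakly harmonic, and it vanishes at $o$.

This Volterra equation has a unique solution, given by its Picard series. Replacing $T$ by the scalar $\lambda_\nu$ gives the series for $\phi_\nu(\cos\theta)$. Let $\mu$ be the spectral measure of $T$ at the unit vector $M(0)$, parametrized by $\nu\ge0$ through $\lambda=\lambda_\nu$. Then

$$\langle M_R(\theta),M(0)\rangle=\int_{\lambda_\nu\le R}\phi_\nu(\cos\theta)\,d\mu(\nu).$$

Let $R\to\infty$ and use $|\phi_\nu|\le1$. ∎
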